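# AN EXACTLY SOLVABLE MODEL OF DECENTRALIZED MULTIPATH LOAD BALANCING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact stationary law of a network model, with arbitrary topology, in which routing, rate control, link queues and the population of flows all evolve together. Each flow sends on its route of least current delay, at a rate equal to the reciprocal of that delay. Links are exponential FIFO queues. We assume that delays are known without lag and that packet arrivals at different links are driven by independent Poisson clocks. Flows arrive as Poisson processes and have general file sizes of finite mean. At every load $\rho<1$ relative to the multipath capacity region, the stationary link delays are independent exponential variables reweighted by their shortest-route lengths. This law does not depend on the relative time scales, and it depends on file sizes only through their means. With $J$ links, the number of flows lies stochastically between the contents of one and of $J$ independent M/M/1 queues of load $\rho$. In heavy traffic it has a gamma limit, whose shape is the dimension of the cone of optimal dual prices.

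**Key words.** Multipath routing, resource pooling, product form, insensitivity, proportional fairness.

**AMS subject classifications.** 60K25, 68M20, 90B15, 90B18

## 1. Introduction

Consider a network whose hosts can spread their traffic over several routes. A standard benchmark for its performance is the multipath proportionally fair optimization

$$
\max_{\Gamma,\Lambda\ge0}\ \sum_{s\in\mathcal S}w_s\log\Gamma_s
\quad\text{subject to}\quad
\Gamma_s=\sum_{r\in s}\Lambda_r,\ \ s\in\mathcal S,\qquad
\sum_{r:j\in r}\Lambda_r\le C_j,\ \ j\in\mathcal J.
\tag{1.1}
$$

Here source $s$ has window $w_s$ and throughput $\Gamma_s$, route $r$ carries rate $\Lambda_r$, and link $j$ has capacity $C_j$. Anselmi and Walton [2] gave a local rule that drives the throughputs to the solution of (1.1). Their model is deterministic, has a fixed set of users, and lets the queues reach equilibrium between routing updates.

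With one route per source, (1.1) rests on an exact stochastic theory. It describes the large-population limit of a product-form queueing network [14, 15], and that network gives formulas for throughputs, delays and numbers of flows at every load. Such formulas are especially wanted for multipath routing, whose purpose is to absorb random fluctuations by pooling resources. However, routing that reacts to congestion usually destroys the product form. We show that a natural model of shortest-delay routing has an exact solution on every network.

### 1.1. Related work

For fixed routes, product-form networks give rise to the store-forward allocation [8]. It is insensitive to file sizes, and its mean number of flows is at most $J\rho/(1-\rho)$ [25]. For weighted proportional fairness with fixed routes, bounds of this order are known in heavy traffic [28].

Exact results with adaptive routing have required special structure. One family uses routing probabilities that satisfy balance conditions [6, 27]. Another consists of parallel-server systems, in which each route is a single link [1, 5, 11]. Their heavy-traffic limits without complete resource pooling are found in [9]. On general multipath networks, balanced fairness is insensitive and maximally stable [7, 18]. It is a centralized allocation, defined by a recursion that solves an optimization problem in each state.

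Resource pooling in general networks has otherwise been studied mainly through fluid and Brownian models [13, 17, 19]. In particular, Kang, Kelly, Lee and Williams [13] obtain independent exponential dual variables in a diffusion limit, under a local traffic condition. Flow-level stability without time-scale separation is proved in [20, 24], but without a stationary law.

Several ingredients of our argument are known. Normalizing constants for fixed routes were written as moments of exponential variables by McKenna and Mitra [22]. Our one-link calculation is the classical one for queues with workload-dependent arrivals [3]. Combining one-dimensional dynamics through a gradient condition is also the principle of the zig-zag sampler [4]. Our treatment of residual file sizes follows the theory of insensitivity [29].

### 1.2. Our Contribution

We study the following rule, which is a multipath form of dual congestion control [21].

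*At every instant, each flow:*

*i) selects, among its routes, one of least current delay;*

*ii) sends on that route at the rate of one window per route delay.*

Let $q_j$ be the delay at link $j$, let $T_s(q)$ be the least route delay of source $s$, and let $\nu_s$ be its offered traffic. Our main result, Theorem 4.3, concerns flows with unit windows and Poisson arrivals. Whenever $\rho<1$, the stationary delays have density proportional to

$$
\exp\Big(\sum_s\nu_sT_s(q)-\sum_jC_jq_j\Big).
\tag{1.2}
$$

Given $q$, the numbers of flows are independent Poisson variables with means $\nu_sT_s(q)$. The reason is that the load a flow places on link $j$ equals $\partial\log T_s/\partial q_j$, while the time it needs per unit of data is $T_s$. The links and the flows therefore preserve the same measure.

To our knowledge, this is the first exact solution of a model of decentralized shortest-delay routing on arbitrary networks. It contains the store-forward and parallel-server product forms as the cases in which $T_s$ is a sum or a minimum. We deduce bounds valid at all loads (Theorem 4.4) and a heavy-traffic limit that needs no pooling or local traffic condition (Theorem 4.5).

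With fixed windows, as in [2], the stationary law is again explicit and the utility is within $J$ of the optimum (Theorem 4.1). In our model, the load balancer of [2] satisfies the same guarantee in time average at every gain (Proposition 4.2).

The model makes two idealizations. Hosts know current delays exactly. Also, all links of a route feel its sending rate at once, through independent Poisson clocks, in the spirit of Kleinrock's independence assumption [16]. We do not claim (1.2) under feedback lags, or when individual packets are followed from hop to hop.

Section 2 fixes notation, Section 3 defines the model, and Section 4 states the results. They are proved in Section 5, with three technical lemmas postponed to Section 6.

## 2. Multipath Networks

Let $\mathcal J$ be a set of $J$ links with capacities $C_j>0$. A *route* is a nonempty subset of $\mathcal J$. A *source* $s$ is a nonempty set of routes, and the set $\mathcal S$ of sources is finite. Routes of different sources are regarded as distinct. For $q\in\mathbb R_+^J$ put

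$$
q_r=\sum_{j\in r}q_j,\qquad T_s(q)=\min_{r\in s}q_r .
$$

Let $r_s(q)$ be a minimizing route, with ties broken in a fixed order. The function $T_s$ is concave and homogeneous of degree one. Outside finitely many hyperplanes,

$$
\partial T_s/\partial q_j=\mathbf 1\{j\in r_s(q)\}.
\tag{2.1}
$$

Throughout, $\xi=(\xi_j)$ denotes independent exponential variables with means $1/C_j$.

### 2.1. Proportional Fairness and Load

A vector $\Gamma$ is *feasible* if it satisfies the constraints of (1.1) for some $\Lambda\ge0$. In that case

$$
\sum_s\Gamma_sT_s(q)\le\sum_r\Lambda_rq_r\le C\cdot q,\qquad q\ge0.
\tag{2.2}
$$

Write $W=\sum_sw_s$. The first-order condition for the solution $\Gamma^*$ of (1.1) is

$$
\sum_sw_s\Gamma_s/\Gamma_s^*\le W\qquad\text{for all feasible }\Gamma.
\tag{2.3}
$$

The *load* $\rho$ of a positive traffic vector $\nu$ is the least number for which $\nu/\rho$ is feasible. No scheme can carry $\nu$ if $\rho>1$. By linear programming duality,

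$$
\rho=\max_{q\ge0,\ q\ne0}\frac{M(q)}{C\cdot q},\qquad\text{where } M(q)=\sum_s\nu_sT_s(q).
\tag{2.4}
$$

## 3. Shortest-Delay Load Balancing

Under the rule of Section 1.2, a source with total window $w_s$ sends at rate $w_s/T_s(q)$ on route $r_s(q)$. The load on link $j$ is therefore

$$
y_j=\sum_s\frac{w_s}{T_s(q)}\mathbf 1\{j\in r_s(q)\},
\qquad\text{and}\qquad \sum_jy_jq_j=W.
\tag{3.1}
$$

Link $j$ is a FIFO queue that receives packets with intensity $y_j$. At each tick of a Poisson clock of rate $C_j$, it releases its first packet, if there is one. Its *delay* $q_j$ is the sojourn time of a packet arriving now, that is, the time until the first tick not claimed by a waiting packet. The link draws its ticks in advance, so it can announce this delay.

The delay decreases at unit speed. When the first unclaimed tick is claimed by an arrival, or passes unused, the delay increases by the exponential gap to the next tick.

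### 3.1. Application areas

*i) Multipath transport.* The variable $q_j$ can be a price computed from a virtual queue, fed by a Poisson sample of the traffic crossing link $j$. The sampling rate then acts as a gain.

*ii) Data centers.* A route can be a set of servers that together support a job. The job sends separate streams of requests to these servers and can switch to another set.

### 3.2. Markov Model

We give each link a gain $\kappa_j>0$, which multiplies the speed of its dynamics. The physical queue above has $\kappa_j=1$. The delays take values in $(0,\infty)^J$ and evolve as follows.

**(L)** The delay $q_j$ decreases at speed $\kappa_j$. It jumps at rate $\kappa_jy_j$, and also whenever it reaches zero. Each jump adds an independent copy of $\xi_j$. Different links use independent clocks.

In the *closed network*, the windows $w_s$ are fixed positive real numbers and the state is $q$.

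In the *open network*, flows of source $s$ arrive as a Poisson process of rate $\lambda_s>0$. Their file sizes have a law $F_s$ on $(0,\infty)$ with finite mean. Arrival processes, sizes and link clocks are independent. We put

$$
\nu_s=\lambda_s\int b\,F_s(db),\qquad \lambda=\sum_s\lambda_s .
$$

Each flow has window one, so $w_s$ is now the number of flows of source $s$. A flow is recorded as $(s,b,u)$, where $b$ is its size and $u\in(0,b]$ is its residual size. The residual decreases at the sending rate $1/T_s(q)$, and the flow leaves when it reaches zero. The state consists of $q$ and the unordered collection of flows. The *empty network* has no flows and has $q$ distributed as $\xi$.

Both networks are piecewise deterministic Markov processes, and Lemma 5.1 shows that they do not explode.

## 4. Main Results

### 4.1. The Closed Network

**THEOREM 4.1.** *For all positive windows and gains, the closed network has a unique stationary law, and converges to it in total variation from every initial state. Its density is proportional to*

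$$
p(q)=\prod_sT_s(q)^{w_s}\prod_jC_je^{-C_jq_j}.
\tag{4.1}
$$

*The mean throughputs $\Gamma_s=\mathbb E[w_s/T_s(q)]$ are feasible and satisfy*

$$
\sum_sw_s\log\frac{\Gamma_s^*}{\Gamma_s}\le J,
\qquad
\sum_sw_s\frac{(\Gamma_s-\Gamma_s^*)^2}{\Gamma_s\Gamma_s^*}\le J.
\tag{4.2}
$$

Up to a constant, $-\log p$ is the dual objective of (1.1).

The load balancer of [2] moves windows gradually. With gain $\eta>0$, it reads

$$
\frac{dn_r}{dt}=\eta\Big(\Lambda_r-\frac{n_r}{w_s}\sum_{r'\in s}\Lambda_{r'}\Big),
\qquad \Lambda_r=\frac{n_r}{q_r},\qquad r\in s,
\tag{4.3}
$$

where $n_r(0)>0$ and $\sum_{r\in s}n_r(0)=w_s$. With frozen delays, it concentrates each window on the shortest routes, as our rule does at once. We have no stationary formula for (4.3), but the throughput guarantee carries over.

**PROPOSITION 4.2.** *Let the hosts follow (4.3), and let the links follow (L) with $y_j=\sum_{r:j\in r}\Lambda_r$. For all positive gains, the vectors*

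$$
\bar\Gamma_s(t)=\frac1t\,\mathbb E\int_0^t\sum_{r\in s}\Lambda_r(t')\,dt'
$$

*remain bounded as $t\to\infty$. Each of their limit points is feasible and satisfies (4.2).*

### 4.2. The Open Network

For $w\in\mathbb Z_+^{\mathcal S}$ define

$$
\Phi(w)=\mathbb E\prod_s\frac{T_s(\xi)^{w_s}}{w_s!},\qquad G=\mathbb E\,e^{M(\xi)}.
$$

When the routes are the paths of a graph, $T_s(\xi)$ is a first-passage percolation distance.

**THEOREM 4.3.** *Let $\rho<1$. For all positive gains and all file size laws of finite mean, the open network has a unique stationary law $\pi$. Under $\pi$:*

*a) The delays have density $G^{-1}e^{M(q)}\prod_jC_je^{-C_jq_j}$.*

*b) Given $q$, the flows form a Poisson point process with intensity $\lambda_sT_s(q)\,F_s(db)\,du$ on $0<u\le b$.*

*c) The numbers of flows have law $\pi(w)=G^{-1}\Phi(w)\prod_s\nu_s^{w_s}$.*

*The process converges to $\pi$ in total variation from $\pi$-almost every state, and from the empty network.*

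For example, let one source choose between a direct link and a two-link detour, with all capacities equal to one. Then $\mathbb P(T(\xi)>t)=(1+t)e^{-2t}$, so

$$
G=\frac{4-\nu}{(2-\nu)^2},\qquad \mathbb EW=\frac{2\nu}{2-\nu}-\frac{\nu}{4-\nu}.
$$

**REMARK 1.** For integer windows, the throughputs in Theorem 4.1 are $\Gamma_s(w)=\Phi(w-e_s)/\Phi(w)$, where $\Phi=0$ outside $\mathbb Z_+^{\mathcal S}$. This is therefore a feasible allocation. Suppose that the flows of each source share it equally in the classical flow-level model, which has no link queues. Any allocation of this ratio form has stationary counts proportional to $\Phi(w)\prod_s\nu_s^{w_s}$, whenever these weights are summable [8, 29]. Hence our results on numbers of flows also hold for this allocation in the classical model.

**REMARK 2.** With one route per source, $\Phi$ is the normalizing constant of the closed product-form network, and Remark 1 gives the store-forward allocation. If every route is a single link, Lemma 5.4 with $f=1$ shows that every link available to an active source is fully used. Thus $\Phi(w)$ equals $\sum_s\Phi(w-e_s)$ divided by the total capacity of those links. This is the parallel-server recursion of [5].

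### 4.3. Resource Pooling

Let $Y_1,\dots,Y_J$ be independent, with $\mathbb P(Y_i=k)=(1-\rho)\rho^k$ for $k\ge0$.

**THEOREM 4.4.** *In the stationary open network with $\rho<1$, the total number of flows satisfies*

$$
Y_1\le_{\rm st}W\le_{\rm st}Y_1+\dots+Y_J .
$$

*In particular, $\rho/(1-\rho)\le\mathbb EW\le J\rho/(1-\rho)$.*

These bounds do not involve the numbers of sources or routes. The lower bound is attained by one source using parallel links. The upper bound is attained by fixed routes that give every link load $\rho$.

Heavy traffic determines where a given network lies between these extremes. Fix the laws $F_s$, and fix arrival rates $\lambda_s^*$ whose traffic vector $\nu^*$ has load one. Define

$$
\mathcal K=\Big\{q\ge0:\ \sum_s\nu_s^*T_s(q)=C\cdot q\Big\}.
$$

This is the polyhedral cone of maximizers in (2.4), together with the origin. Let $d\ge1$ be its dimension. Let $Z$ have density proportional to $e^{-C\cdot z}$ with respect to $d$-dimensional Lebesgue measure on $\mathcal K$.

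**THEOREM 4.5.** *Consider the stationary open network with $\lambda_s=\rho\lambda_s^*$, and let $\rho\uparrow1$.*

*a) In distribution, and with convergence of means,*

$$
(1-\rho)\big(q,(w_s)_s\big)\longrightarrow\big(Z,(\nu_s^*T_s(Z))_s\big).
$$

*The limit of $(1-\rho)W$ is gamma distributed with shape $d$ and scale one.*

*b) For fixed routes and a fixed direction of traffic, $d=1$ for all capacity vectors outside finitely many hyperplanes.*

*c) Suppose that $d=1$ and that the file sizes have finite second moments. Take $q^*\in\mathcal K$ with $C\cdot q^*=1$, and define the pooled workload $V=\sum_iT_{s_i}(q^*)u_i$, summed over the flows present. Then*

$$
(1-\rho)\,\mathbb EV\longrightarrow\frac12\sum_s\lambda_s^*T_s(q^*)^2\int b^2F_s(db).
$$

*No scheme whose rates are feasible at all times achieves a smaller limit.*

**REMARK 3.** Suppose instead that each flow is assigned a route on arrival, with fixed probabilities that give link loads $x_j<C_j$. Theorem 4.3 then gives $\mathbb EW=\sum_jx_j/(C_j-x_j)$. For $q^*\in\mathcal K$ with $C\cdot q^*=1$, we have $\sum_jq_j^*(C_j-x_j)\le1-\rho$. By the Cauchy–Schwarz inequality,

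$$
\mathbb EW\ge\frac{\big(\sum_j\sqrt{C_jq_j^*}\big)^2}{1-\rho}-J.
$$

If the unique bottleneck is a cut of $k$ equal links, every static assignment thus holds at least $k/(1-\rho)-J$ flows on average. Shortest-delay routing holds asymptotically $1/(1-\rho)$, without knowing the traffic.

## 5. Proofs of Main Results

### 5.1. Proof of Theorem 4.1 and Theorem 4.3

The first three lemmas are proved in Section 6.

**LEMMA 5.1.** *Suppose that the links follow (L) and that $y_jq_j\le\bar W$ on $[0,t]$ for all $j$, where $\bar W$ is a constant. Then the number $K_j(t)$ of jumps of $q_j$ satisfies*

$$
\mathbb EK_j(t)\le1+C_j(1+\kappa_jt)+\kappa_j\bar Wt,
\qquad
\mathbb E\sup_{t'\le t}q_j(t')\le q_j(0)+\frac{\mathbb EK_j(t)}{C_j}.
$$

*Neither the closed nor the open network explodes.*

Fix the sources and sizes $(s_i,b_i)$ of $n$ flows, and let $p$ be given by (4.1) with the corresponding counts $w$. Between jumps, the point $(q,u)$ moves through

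$$
\Omega=(0,\infty)^J\times\prod_{i=1}^n(0,b_i)
$$

according to $\dot q_j=-\kappa_j$ and $\dot u_i=-1/T_{s_i}(q)$. Write $D$ for differentiation along this motion. In the closed network there are no $u$ coordinates. Integrals over $\Omega$ and its faces are Lebesgue integrals.

**LEMMA 5.2.** *Let $H$ be measurable, with $|H|\le cp$ for a constant $c$. Suppose that $H$ is locally absolutely continuous along trajectories, has limits at their entry and exit points, and has $DH$ integrable on $\Omega$. Then*

$$
\int_\Omega DH=\sum_j\kappa_j\int_{q_j=0}H+\sum_i\Big(\int_{u_i=0}-\int_{u_i=b_i}\Big)\frac{H}{T_{s_i}}.
$$

*Boundary values are limits along trajectories, and are taken to be zero where $p=0$.*

Let $P_t$ denote the transition kernel of the network.

**LEMMA 5.3.** *For each of the two networks there is a probability measure $m$ with the following property. For every state $x$ and all sufficiently large $t$, we have $P_t(x,\cdot)\ge c(x,t)\,m$ with $c(x,t)>0$. In the closed network, $P_t(x,\cdot)$ also has a density for all sufficiently large $t$.*

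The next lemma is where the routing rule enters. Let $Q_jf$ be the expectation of $f$ after $\xi_j$ has been added to $q_j$.

**LEMMA 5.4.** *For every bounded measurable $f$,*

$$
\int_\Omega y_j(Q_jf)\,p+\int_{q_j=0}(Q_jf)\,p=C_j\int_\Omega fp.
\tag{5.1}
$$

*In particular, $\int_\Omega y_jp\le C_j\int_\Omega p$.*

*Proof.* By (2.1) and (3.1), almost everywhere

$$
y_j=\frac{\partial}{\partial q_j}\log\prod_sT_s(q)^{w_s}.
\tag{5.2}
$$

We may assume that $f\ge0$. Fix all coordinates except $q_j$, and write $p=B(q_j)e^{-C_jq_j}$. The function $B$ is nondecreasing and continuous on $[0,\infty)$, and locally Lipschitz on $(0,\infty)$. For almost every choice of the other coordinates, (5.2) gives $y_jB=B'$ almost everywhere. The contribution of this line to the left side of (5.1) is

$$
\int_0^\infty B'(a)e^{-C_ja}\int_a^\infty C_je^{-C_j(v-a)}f(v)\,dv\,da+B(0)\int_0^\infty C_je^{-C_jv}f(v)\,dv.
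$$

By Tonelli's theorem, this equals $C_j\int_0^\infty B(v)e^{-C_jv}f(v)\,dv$. Integrating over the other coordinates proves (5.1). The last claim is the case $f=1$. ∎

*Proof of Theorem 4.3.* Put $\mu(s,db)=\lambda_sF_s(db)$, and define $\pi$ by

$$
\pi g=\frac1G\sum_{n\ge0}\frac1{n!}\int\Big(\int_\Omega gp\Big)\,d\mu^{\otimes n}.
\tag{5.3}
$$

By (2.4), $G\le\mathbb Ee^{\rho C\cdot\xi}=(1-\rho)^{-J}<\infty$. Integrating out one flow gives a factor $M(q)$. Hence $\pi$ is a probability measure with properties a), b) and c). We show that it is invariant.

Let $g$ be bounded and measurable, and put $f=\int_0^\infty e^{-t}P_tg\,dt$. Conditioning on the first jump shows, as usual for piecewise deterministic processes [10], that $f$ is locally absolutely continuous along trajectories. At almost every time along a trajectory,

$$
f-g=Df+\sum_j\kappa_jy_j(Q_jf-f)+(Af-\lambda f),
\tag{5.4}
$$

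where $Af(x)=\int f(x\cup\{(s,b,b)\})\,d\mu(s,b)$ accounts for flow arrivals.

If $p>0$ at the exit point of a trajectory, the jump rates are bounded near that point. The limit of $f$ there is then its expected value after the forced jump. Thus $f=Q_jf$ on the face $q_j=0$, and $f(x)=f(x\setminus\{\text{flow }i\})$ on the face $u_i=0$, apart from the null set where faces meet. If $p=0$ at the exit point, then $fp$ tends to zero.

By (5.2), $Dp=-\sum_j\kappa_j(y_j-C_j)p$ almost everywhere. Lemma 5.4 gives $\pi y_j\le C_j$, so every term of (5.4) is $\pi$-integrable. Lemma 5.2 therefore applies to $H=fp$ and gives

$$
\int_\Omega(Df)p=\sum_j\kappa_j\Big[\int_\Omega(y_j-C_j)fp+\int_{q_j=0}(Q_jf)p\Big]+\sum_i\Big(\int_{u_i=0}-\int_{u_i=b_i}\Big)\frac{fp}{T_{s_i}}.
$$

Add $\sum_j\kappa_j\int_\Omega y_j(Q_jf-f)p$ to both sides. By (5.1), the terms belonging to each link cancel on the right, whatever its gain. We are left with

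$$
\int_\Omega\Big(Df+\sum_j\kappa_jy_j(Q_jf-f)\Big)p=\sum_i\Big(\int_{u_i=0}-\int_{u_i=b_i}\Big)\frac{fp}{T_{s_i}}.
\tag{5.5}
$$

Now $p/T_{s_i}$ is exactly the weight (4.1) of the state without flow $i$. Integrate and sum (5.5) as in (5.3). The $n$ choices of $i$ turn $1/n!$ into $1/(n-1)!$. The faces $u_i=0$ then contribute $\lambda\,\pi f$, and the faces $u_i=b_i$ contribute $-\pi(Af)$. These cancel the integral of the last term of (5.4). Hence $\pi f=\pi g$.

Apply this identity with $P_tg$ in place of $g$. The function $a(t)=\pi P_tg$ satisfies

$$
a(t)=e^t\int_t^\infty e^{-v}a(v)\,dv.
$$

It is therefore locally absolutely continuous with $a'=0$, and so $\pi$ is invariant.

By Lemma 5.3, the chain with kernel $P_1$ is irreducible and aperiodic. Such a chain has at most one invariant probability measure, and converges to it in total variation from almost every state with respect to that measure [23, Chapters 10 and 13]. The distance to $\pi$ is nonincreasing in $t$, so convergence also holds in continuous time. Finally, the law of the empty network is proportional to the term $n=0$ of (5.3), and is thus absolutely continuous with respect to $\pi$. ∎

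*Proof of Theorem 4.1.* The preceding argument, with no flow terms, shows that the normalized density $p$ is the unique invariant law. Convergence from every state follows from the last claim of Lemma 5.3, because $p>0$ on $(0,\infty)^J$.

Put $\Lambda_r=\mathbb E[w_s\mathbf 1\{r=r_s(q)\}/T_s(q)]$ for $r\in s$. By Lemma 5.4, $\sum_{r:j\in r}\Lambda_r=\mathbb Ey_j\le C_j$, so $\Gamma$ is feasible.

The function $\prod_sT_s^{w_s}$ is homogeneous of degree $W$. Hence $C\cdot q$ is gamma distributed with shape $W+J$ and scale one. Jensen's inequality gives $w_s/\Gamma_s\le\mathbb ET_s(q)$, and so, by (2.2),

$$
\sum_sw_s\frac{\Gamma_s^*}{\Gamma_s}\le\mathbb E\sum_s\Gamma_s^*T_s(q)\le\mathbb E[C\cdot q]=W+J.
\tag{5.6}
$$

The first bound in (4.2) follows from $\log x\le x-1$. For the second, add (2.3) to (5.6) and subtract $2W$. ∎

### 5.2. Proof of Proposition 4.2

Let $h_r(t)=\int_0^tdt'/q_r(t')$. The solution of (4.3) has $n_r(t)$ proportional, within each source, to $n_r(0)e^{\eta h_r(t)}$. This gives the familiar identity for exponential weights [26]:

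$$
\int_0^t\sum_{r\in s}\Lambda_r\,dt'=\frac{w_s}{\eta}\log\sum_{r\in s}\frac{n_r(0)}{w_s}e^{\eta h_r(t)}\ge w_s\max_{r\in s}h_r(t)-O(1).
\tag{5.7}
$$

If some $h_r$ diverged between jumps, then by (5.7) so would the integrated jump rate. A jump therefore occurs first. Moreover $\sum_jy_jq_j=W$, so Lemma 5.1 shows that the process is defined for all time.

Let $U_j(x)=C_jx^2/2-x$. This function is bounded below, and $\mathbb EU_j(x+\xi_j)-U_j(x)=x$. In particular, jumps from zero have no mean effect on $U_j$. It follows that

$$
\sum_j\frac{U_j(q_j(t))}{\kappa_j}+\int_0^tC\cdot q\,dt'-(W+J)t
$$

is a local martingale. It is bounded below on bounded time intervals, so it is a supermartingale. With $\bar q(t)=t^{-1}\mathbb E\int_0^tq\,dt'$, we obtain

$$
C\cdot\bar q(t)\le W+J+O(1/t),\qquad \mathbb Eq_j(t)^2=O(t).
$$

By Wald's identity,

$$
\mathbb Eq_j(t)-q_j(0)+\kappa_jt=\frac{\mathbb EK_j(t)}{C_j}\ge\frac{\kappa_j}{C_j}\,\mathbb E\int_0^ty_j\,dt'.
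$$

Thus $\bar\Gamma(t)$ remains bounded and its limit points are feasible. By (5.7) and Jensen's inequality, $\bar\Gamma_s(t)\ge w_s/T_s(\bar q(t))-O(1/t)$. Applying (2.2) at $\bar q(t)$ shows that each limit point $\Gamma$ satisfies $\sum_sw_s\Gamma_s^*/\Gamma_s\le W+J$. This implies (4.2) as before. ∎

### 5.3. Proof of Theorem 4.4 and Theorem 4.5

*Proof of Theorem 4.4.* By Theorem 4.3,

$$
\mathbb P(W=k)=\frac{\mathbb E[M(\xi)^k]}{k!\,G}.
$$

The variable $C\cdot\xi$ is gamma distributed with shape $J$, and is independent of $\xi/(C\cdot\xi)$. It is therefore independent of $X=M(\xi)/(C\cdot\xi)$, which lies in $[0,\rho]$ by (2.4). Consequently

$$
\mathbb P(W=k)=\frac1G\binom{k+J-1}{k}\rho^k\,\mathbb E\big[(X/\rho)^k\big].
$$

The ratio of this probability to $\mathbb P(Y_1+\dots+Y_J=k)$ is nonincreasing in $k$. This proves the upper bound.

For the lower bound, take a maximizer $q^*$ in (2.4) with $C\cdot q^*=1$. Concavity and homogeneity give $M(q+tq^*)\ge M(q)+t\rho$ for $t\ge0$. Restricting the expectation to the event $\xi\ge tq^*$ and translating,

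$$
\mathbb E[M(\xi)^{k+1}]\ge e^{-t}\,\mathbb E[M(\xi+tq^*)^{k+1}]\ge e^{-t}\,\mathbb E[(M(\xi)+t\rho)^{k+1}].
$$

Equality holds at $t=0$. Differentiating there yields $\mathbb E[M(\xi)^{k+1}]\ge\rho(k+1)\mathbb E[M(\xi)^k]$. Hence $\mathbb P(W=k)/\mathbb P(Y_1=k)$ is nondecreasing in $k$, which proves the lower bound. ∎

*Proof of Theorem 4.5.* a) Put $\varepsilon=1-\rho$ and $\psi(q)=C\cdot q-\sum_s\nu_s^*T_s(q)$. The density of $q$ is proportional to

$$
\exp\big(-\rho\psi(q)-\varepsilon\,C\cdot q\big)\mathbf 1\{q\ge0\}.
\tag{5.8}
$$

The function $\psi$ is the maximum of finitely many linear forms, one for each selection of routes. It is nonnegative on the orthant, and $\mathcal K$ is the part of the orthant where all these forms are nonpositive.

Hoffman's lemma [12] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus $\psi(q)\ge c\operatorname{dist}(q,\mathcal K)$ on the orthant, for some $c>0$.

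Let $E$ be the span of $\mathcal K$, and substitute $q=z/\varepsilon+v$ with $z\in E$ and $v\in E^\perp$. The Jacobian is constant. For $\rho\ge1/2$, the expression (5.8) is at most

$$
\exp\big(-c|v|/2-|z|\min_jC_j\big).
\tag{5.9}
$$

We now find its pointwise limit. If $z\notin\mathcal K$, then a coordinate of $z$ is negative or one of the forms is positive at $z$. In either case the limit is zero.

Suppose next that $z$ is in the relative interior of $\mathcal K$. Each form either vanishes on $\mathcal K$ or is negative at $z$. Likewise, each coordinate either vanishes on $\mathcal K$ or is positive at $z$. Let $\psi_0$ be the maximum of the forms that vanish on $\mathcal K$, and let $\mathcal J_0$ be the set of coordinates that do so. Then (5.8) converges to

$$
e^{-C\cdot z}\cdot e^{-\psi_0(v)}\mathbf 1\{v_j\ge0\text{ for all }j\in\mathcal J_0\}.
$$

The second factor does not depend on $z$. Its integral over $E^\perp$ is finite by (5.9). It is also positive, since the indicator equals one on the projection of the orthant, which has nonempty interior in $E^\perp$. If $d=J$, this factor is absent.

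The relative boundary of $\mathcal K$ is null in $E$. Dominated convergence therefore gives $\mathbb E\varphi(\varepsilon q)\to\mathbb E\varphi(Z)$ for every continuous $\varphi$ of polynomial growth.

Given $q$, the count $w_s$ is Poisson with mean $\rho\nu_s^*T_s(q)$. Hence

$$
\mathbb E\big(\varepsilon w_s-\rho\nu_s^*T_s(\varepsilon q)\big)^2=\varepsilon\rho\nu_s^*\,\mathbb ET_s(\varepsilon q)\longrightarrow0.
$$

This proves the joint convergence and the convergence of means. Finally, $\sum_s\nu_s^*T_s(Z)=C\cdot Z$, which is gamma distributed with shape $d$ because $\mathcal K$ is a $d$-dimensional cone.

b) Fix a vector $\nu$ in the given direction. By (2.4), $\mathcal K$ is generated by the minimizers of $C\cdot q$ over the polyhedron $\{q\ge0:M(q)\ge1\}$, which does not depend on $C$. Since $C>0$, the minimizers form a bounded face. This face is a single point unless $C$ is orthogonal to the difference of two distinct vertices.

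c) Theorem 4.3b) gives

$$
\mathbb EV=\frac12\sum_s\lambda_sT_s(q^*)\,\mathbb ET_s(q)\int b^2F_s(db).
$$

When $d=1$, the vector $Z$ is $q^*$ times an exponential variable of mean one. The stated limit follows from a).

Under any scheme with feasible rates, (2.2) shows that $V$ decreases at speed at most one. An arrival $(s,b)$ increases it by $bT_s(q^*)$. Thus $V$ dominates the workload of an M/G/1 queue with these service times, whose load is $\sum_s\nu_sT_s(q^*)=\rho$. By the Pollaczek–Khinchine formula, that queue has mean workload

$$
\frac{1}{2(1-\rho)}\sum_s\lambda_sT_s(q^*)^2\int b^2F_s(db),
$$

which gives the same limit. ∎

## 6. Proof of Additional Lemmas

*Proof of Lemma 5.1.* Let $S_{j,k}$ be the sum of the first $k$ jump sizes at link $j$. Up to a possible explosion,

$$
q_j(t)=q_j(0)+S_{j,K_j(t)}-\kappa_jt.
\tag{6.1}
$$

The least $k$ with $S_{j,k}>1+\kappa_jt$ has mean $1+C_j(1+\kappa_jt)$. After that many jumps, $q_j$ stays above one until time $t$. There are then no jumps from zero, and the other jumps have rate at most $\kappa_j\bar W$. This proves the first bound and excludes explosion before time $t$.

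Whether the $k$th jump occurs by time $t$ is independent of its size. Hence $\mathbb ES_{j,K_j(t)}=\mathbb EK_j(t)/C_j$, which gives the second bound.

By (3.1), we may take $\bar W=W$ in the closed network. In the open network, condition on the flow arrivals. Then take $\bar W$ to be the initial number of flows plus the number of arrivals by time $t$. ∎

*Proof of Lemma 5.2.* The motion takes $(q,u)$ in time $t$ to the point with coordinates

$$
q-\kappa t,\qquad u_i-\int_0^t\frac{dt'}{T_{s_i}(q-\kappa t')}.
$$

Every trajectory leaves $\Omega$ by time $\min_jq_j/\kappa_j$. By Fubini's theorem, the points whose trajectories enter or leave through two faces at once form a null set.

Parametrize a point of $\Omega$ by its exit point and its time to exit. The motion is a translation in $q$ and a shear in $u$. The displayed formula shows that the Jacobian of this parametrization is the normal speed at the exit point. That speed is $\kappa_j$ on the face $q_j=0$, and $1/T_{s_i}$ on a face where $u_i$ is constant. Let $\sigma$ be Lebesgue measure on the faces, weighted by this speed. Almost every point of the faces $q_j=0$ and $u_i=0$ at which $p>0$ is an exit point. Integrating along trajectories gives

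$$
\int_\Omega DH=\int_{\text{exit points}}\big(H(\text{exit})-H(\text{entry})\big)\,d\sigma.
$$

If a trajectory has no entry point, its entry term is zero, because $p$ tends to zero along it in backward time.

The remaining trajectories enter through the faces $u_i=b_i$ and have finite duration. They can equally be parametrized by their entry points, with the Jacobian again given by the normal speed. Integrate the function $H(\text{entry})/\text{duration}$ over their union in both parametrizations. This gives

$$
\int_{\text{exit points}}H(\text{entry})\,d\sigma=\sum_i\int_{u_i=b_i}H\,d\sigma,
$$

and the formula follows. ∎

*Proof of Lemma 5.3.* Consider first the closed network started at $q$, and take $t>\max_jq_j/\kappa_j$. Every link jumps before time $t$. By (6.1), $q(t)$ equals one of countably many random vectors, each of which has a density. Hence $q(t)$ has a density.

Condition on the sizes $\zeta_j$ of the first jumps, and suppose that $q'=q+\zeta-\kappa t$ lies in $[1,2]^J$. After its first jump, link $j$ stays at or above one until time $t$, so its jump rate is at most $\kappa_jW$. With probability at least $\exp(-Wt\sum_j\kappa_j)$, no link jumps twice, and then $q(t)=q'$. The density of $q'$ is bounded away from zero on $[1,2]^J$. We may therefore take $m$ to be uniform on this cube.

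For the open network, start from $x$ and suppress flow arrivals. Lemma 5.1 and Fatou's lemma give

$$
\liminf_{t\to\infty}\ \frac1t\sup_{t'\le t}\sum_jq_j(t')<\infty\qquad\text{almost surely}.
$$

Thus $\int_{t/2}^tdt'/T_s(q(t'))$ is bounded away from zero along a sequence of times tending to infinity. It follows that $\int_0^\infty dt/T_s(q(t))=\infty$, so the last flow leaves at a finite time $\tau$.

Link $j$ then reaches zero at time $\tau_j=\tau+q_j(\tau)/\kappa_j$. From then on, $q_j/\kappa_j$ is the time to the next point of a fresh Poisson process of rate $\kappa_jC_j$. Given the history up to $\tau$, on the event $\max_j\tau_j\le t$, the state at time $t$ therefore has the law $m$ of the empty network. The probability of no flow arrival by time $t$ is $e^{-\lambda t}$, so

$$
P_t(x,\cdot)\ge e^{-\lambda t}\,\mathbb P\big(\max_j\tau_j\le t\big)\,m.
$$

The coefficient is positive for all sufficiently large $t$. ∎
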